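\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vep}{\varepsilon}
\newcommand{\ovl}{\overline}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\Ca}{\operatorname{Cap}}

\begin{document}

\title{\bf Sequential Estimation of Bounded Means without Sample Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential estimation of a bounded mean, with guaranteed confidence, by stopping rules that see only the current sample size and sample mean. We show that such rules can adapt to the unknown variance, and we determine how well. For a margin of error $\vep\to0$ and confidence level $1-\delta$, their optimal average sample size is
$\frac{\mu(1-\mu)}{\vep^2}\ln\big(1+\frac{\sigma^2}{\delta^2\mu(1-\mu)}\big)$,
up to factors that stay bounded and tend to one as $\sigma/\delta\to\infty$. The upper bound comes from a Cantor-like stopping region. The lower bound comes from a sharp comparison between the hitting probabilities of random walks with different variances.
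\end{abstract}

\section{Introduction}

How long one must sample to estimate a mean depends on the variance, which is rarely known beforehand. Let $X_1,X_2,\dots$ be i.i.d.\ samples of $X\in[0,1]$, with mean $\mu$ and variance $\sigma^2$. Suppose that $\mu$ is wanted within a margin $\vep$ and with confidence $1-\delta$, whatever the distribution of $X$. Chen \cite{Chen} derives two kinds of procedure for this problem from the inclusion principle. Stopping Rules A and B of that paper, like the earlier rules of \cite{Chen08}, consult only $n$ and the sample mean $\ovl X_n$. They treat $X$ as if it had the largest variance compatible with its mean, namely $v=\mu(1-\mu)$. With $s$ finely spaced stages they take about $2v\vep^{-2}\ln(2s/\delta)$ samples. To profit from a smaller variance, \cite{Chen} turns to a second procedure, which also records the sample variance. The other variance-adaptive methods known to us likewise record more than the sample mean; see \cite{CR,DKLR,MSA,WR} and the review \cite{WK}. In this way one can reach $O(\sigma^2\vep^{-2}\ln(1/\delta))$ samples for small $\vep$.

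We ask whether a second statistic is really needed. Call a stopping rule {\it mean-based} if its sample size is
\[
\bn=\min\{n:\ovl X_n\in A_n\}
\]
for some deterministic Borel sets $A_1,A_2,\dots$. One would expect such a rule to be blind to the variance. A single value of $\ovl X_n$ says essentially nothing about it beyond $\sigma^2\le v$, and all that the rule knows of the past is that it has not yet stopped.

We show that this knowledge is enough for adaptation. Put
\begin{equation}\label{N}
x=\frac{\sigma}{\delta\sqrt v},\qquad \mathscr N=v\ln(1+x^2).
\end{equation}
As $\vep\to0$, the best average sample size of a mean-based rule with guaranteed confidence is of order $\mathscr N/\vep^2$, and the constant tends to one as $x\to\infty$ (Theorems \ref{upper} and \ref{lower}). There are two regimes.
\begin{itemize}
\item If $x\le1$, the sample size is of order $\sigma^2/(\delta\vep)^2$. This is proportional to the true variance, and improves on Rules A and B by an unbounded factor as $\sigma\to0$. Stein's procedure \cite{Stein} for normal data has the same order of cost when its first stage has two observations. In this sense, survival is worth one degree of freedom for the variance.
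\item If $\sigma$ is fixed and $\delta\to0$, the sample size is $(2+o(1))v\vep^{-2}\ln(1/\delta)$. At high confidence, therefore, no mean-based rule improves on the leading term of Rules A and B, even when $\sigma^2$ is far below $v$. The usual change-of-measure bound gives only $\sigma^2$ in place of $v$.
\end{itemize}

The closest mathematical work concerns thermal capacity \cite{Watson}, which governs the space-time sets hit by Brownian motion. Cantor sets of critical dimension and small thermal capacity go back at least to Taylor and Watson \cite{TW}, and our stopping region is of this type. The classical Fourier comparison of capacities (see Kanda \cite{Kanda} and Hawkes \cite{Hawkes}) shows that multiplying the standard deviation by $L\ge1$ reduces thermal capacity by a factor of at most order $L^2$. That would give only $\sigma^2/(\delta\vep^2)$ in the first regime. For the capacities arising in our problem we prove that the correct factor is $L$. The proof has to use the positivity of the measures, which the Fourier argument ignores.

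Section 2 presents the stopping rule, Section 3 the lower bound, and Section 4 our conclusions. All proofs are in the Appendices.

We write $\langle y\rangle$ for the fractional part of $y$. A bar denotes a sample mean, so $\ovl Y_i$ is the mean of the first $i$ terms of an i.i.d.\ sequence distributed as $Y$. The letters $C$ and $c$ denote positive constants that may change from line to line. Besides Hoeffding's inequality and its maximal form \cite{Hoeffding}, we use Doob's inequality for the reversed martingale $\ovl X_i$:
\begin{equation}\label{doob}
\Pr\Big\{\sup_{i\ge n}|\ovl X_i-\mu|\ge y\Big\}\le\frac{\sigma^2}{ny^2}.
\end{equation}

\section{Adaptive Mean-Based Stopping Rules}

We first describe a barrier that stops every noiseless path but lets most noisy paths through. We then place a copy of it at each stage of a sampling scheme.

\subsection{A Staircase Barrier}

For an integer $j=\sum_k b_k2^k$ with $b_k\in\{0,1\}$, let $m(j)=\sum_k b_k4^k$. This is the Moser--de Bruijn sequence. Given an integer $K\ge1$, the barrier blocks the cell $[j,j+1)$ of the circle $\mathbb R/2^K\mathbb Z$ at the single instant $m(j)$. Let $W$ be a standard Brownian motion, and let $U$ be uniform on the circle and independent of $W$. Define
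\[
\pi_K(\sigma)=\Pr\big\{\lfloor U+\sigma W(m(j))\rfloor\equiv j \ (\mathrm{mod}\ 2^K)\ \text{for some } 0\le j<2^K\big\}.
\]
Clearly $\pi_K(0)=1$. Noise changes this completely.

\begin{theorem}\label{screen}
There is an absolute constant $C_0$ such that, for all $K\ge1$ and $0<\sigma\le\frac12$,
\[
\frac1{1+3K\sigma}\le\pi_K(\sigma)\le\frac{C_0}{K\sigma}.
\]
\end{theorem}

The proof is in Appendix \ref{appA}.

\subsection{Estimation of Bounded Means}

Let $\vep,\delta\in(0,1)$ and $K\ge1$. Put
\[
h=K^{-2},\quad T=\lceil1/\vep\rceil,\quad t_*=\tfrac12\ln\tfrac8\delta,\quad n_*=\lceil t_*/\vep^2\rceil,\quad g(u)=\frac{e^{u^2/2}}{1+u^2/2}.
\]
The stages are the integers $\ell\ge1$ with $(\ell h)^2<t_*$. For each stage let
\[
n_\ell=\Big\lceil\frac{(\ell h)^2}{\vep^2}\Big\rceil,\qquad
a_\ell(y)=\min\Big\{1,\ \frac{\delta}{5C_0K}\,g\Big(\frac{\ell h}{\sqrt{y(1-y)}}\Big)\Big\}.
\]
We set $a_\ell(0)=a_\ell(1)=1$, so that $a_\ell$ is continuous on $[0,1]$.

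\medskip
\noindent{\bf Stopping Rule S}: Stop at the first $n$ such that either $n=n_*$ or, for some stage $\ell$ and some $0\le j<2^K$,
\begin{equation}\label{rule}
n=n_\ell+Tm(j),\qquad \Big\lfloor\frac{n_\ell\ovl X_n}{\sqrt T}\Big\rfloor\equiv j\ (\mathrm{mod}\ 2^K),\qquad \big\langle\vep^{-5/4}\ovl X_n\big\rangle<a_\ell(\ovl X_n).
\end{equation}

The first two conditions are a rescaled copy of the barrier. The third uses digits of $\ovl X_n$ as a coin that decides whether the barrier is active.

\begin{theorem}\label{upper}
There is a bounded function $\Psi$ on $(0,\infty)$, with $\Psi(x)\to1$ as $x\to\infty$, for which the following holds. For every $\delta\in(0,1)$ there are mean-based rules, one for each $\vep\in(0,1)$, such that:
\begin{enumerate}
\item[(i)] $\Pr\{|\ovl X_\bn-\mu|<\vep\}\ge1-\delta$ for every $\vep$ and every distribution on $[0,1]$.
\item[(ii)] $\limsup_{\vep\to0}\vep^2\E[\bn]\le\Psi(x)\mathscr N$ for every distribution with $\sigma>0$, where $x$ and $\mathscr N$ are given by (\ref{N}). This remains true if the distribution varies with $\vep$, provided that its mean and variance converge to $\mu$ and $\sigma^2$.
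\end{enumerate}
For small $\vep$, the rule is Stopping Rule S with $K=K(\vep,\delta)$ tending slowly to infinity.
\end{theorem}

The proof is in Appendix \ref{appB}. In particular, $\limsup\vep^2\E[\bn]\le C\sigma^2/\delta^2$ with an absolute constant $C$. We do not offer the rule for practical use. The proof needs $4^K$ to be much smaller than $1/\vep$, and it does not give $K(\vep,\delta)$ explicitly.

\section{Lower Bounds for Mean-Based Stopping Rules}

We now show that no stopping region does essentially better. A {\it shape} is a bounded random variable with mean $0$, variance $1$ and a bounded density.

\subsection{Comparison of Hitting Probabilities}

Let $n\ge1$ be real, and let $\mathbf A=(A_i)_{n/2<i\le n}$ be a family of bounded Borel sets. For a shape $Y$ and $\sigma>0$, define
\[
\Ca_{\sigma Y}(\mathbf A)=\int_{\mathbb R}\Pr\{\theta+\sigma\ovl Y_i\in A_i\text{ for some } i\in(n/2,n]\}\,d\theta.
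\]

\begin{theorem}\label{compare}
For any shapes $Y$ and $Z$ there is a constant $C$ such that, for all $n$, all $\mathbf A$ and all $0<\sigma\le\tau$,
\[
\Ca_{\sigma Y}(\mathbf A)\le C\,\frac\tau\sigma\,\Ca_{\tau Z}(\mathbf A).
\]
\end{theorem}

The proof is in Appendix \ref{appC}. The order $\tau/\sigma$ is sharp. Indeed, by scaling we may take $\tau$ small. For one stage of Rule S, restricted to a fixed interval of means, Lemma \ref{limit} below shows that the ratio of the two capacities tends to $\pi_K(\sigma)/\pi_K(\tau)$. By Theorem \ref{screen}, this is at least $\tau/(4C_0\sigma)$ when $K\ge1/\sigma$.

\subsection{Average Sample Size}

Call a rule {\it $(\vep,\delta)$-valid} if there is an estimator $\widehat\mu$, computed from $X_1,\dots,X_\bn$, such that $\bn<\infty$ almost surely and $\Pr\{|\widehat\mu-\mu|<\vep\}\ge1-\delta$ under every distribution on $[0,1]$. The estimator need not be the sample mean.

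Fix $\mu\in(0,1)$. Call $\sigma>0$ {\it admissible} for a shape $Y$ if the support of $\mu+\sigma Y$ lies in $(0,1)$. Let $\ovl\Pr$ and $\ovl\E$ refer to sampling from $\theta+\sigma Y$, after drawing $\theta$ uniformly from $[\mu-\sqrt\vep,\mu+\sqrt\vep]$.

\begin{theorem}\label{lower}
For every $\mu\in(0,1)$ and every shape $Y$, there is a function $\psi$ on $(0,\infty)$, with $\inf\psi>0$ and $\psi(x)\to1$ as $x\to\infty$, for which the following holds. If $\sigma$ is admissible and $0<\delta\le\frac1{10}$, then every family of $(\vep,\delta)$-valid mean-based rules satisfies
\[
\liminf_{\vep\to0}\vep^2\,\ovl\E[\bn]\ge\psi(x)\,\mathscr N.
\]
\end{theorem}

The proof is in Appendix \ref{appD}. By the last sentence of Theorem \ref{upper}(ii), the upper bound also applies to $\ovl\E[\bn]$, so the two theorems bound the same quantity. Every pair $(\mu,\sigma)$ with $0<\sigma^2<v$ is covered by some shape.

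\section{Conclusion}

The sample variance is not needed to obtain a sample size proportional to the variance, even with guaranteed confidence. Its role is to make confidence cheap. Without it, the factor $\sigma^2\ln(1/\delta)$ is replaced by $v\ln(1+\sigma^2/(\delta^2v))$. We have found the exact leading constant as $\sigma/\delta\to\infty$. For bounded $\sigma/\delta$ we have found only the order of magnitude.

\appendix

\section{Proof of Theorem \ref{screen}}\label{appA}

Let $H_j$ be the event that the path $U+\sigma W$ lies in the cell $[j,j+1)$ at time $m(j)$, and let $R=\sum_j\mathbf 1_{H_j}$. Then $\Pr\{H_j\}=2^{-K}$ and $\E R=1$.

Say that a pair $i<j$ has level $k$ if $k$ is the highest binary position at which $i$ and $j$ differ. In that case
\[
\tfrac23\,4^k\le m(j)-m(i)\le\tfrac43\,4^k.
\]
Let $J_k(i)$ be the union of the cells $j>i$ such that $(i,j)$ has level $k$. It is empty if digit $k$ of $i$ is $1$. Otherwise it is the dyadic interval of length $2^k$ just to the right of the one containing $i$.

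Given that the path is at $y\in[i,i+1)$ at time $m(i)$, let $r_k(y)$ be the expected number of these $j$ for which $H_j$ occurs. Let $\zeta$ be standard normal. Comparing normal densities whose variances differ by a factor of at most $2$, we get
\begin{equation}\label{rk}
2^{-1/2}\Pr\{y+\sqrt{2/3}\,\sigma2^k\zeta\in J_k(i)\}\le r_k(y)\le2^{1/2}\Pr\{y+\sqrt{4/3}\,\sigma2^k\zeta\in J_k(i)\}.
\end{equation}

To reach $J_k(i)$ from $y$, one must cross a multiple of $2^k$. For uniform $y$, a displacement $z$ does so with probability at most $|z|2^{-k}$. Hence $\E r_k(U)\le\sqrt{8/3}\,\sigma\E|\zeta|\le\frac32\sigma$, and
\[
\E R^2=1+2\sum_{k<K}\E r_k(U)\le1+3K\sigma.
\]
The lower bound follows from $\pi_K(\sigma)\ge(\E R)^2/\E R^2$.

For the upper bound, let $b=\lceil\log_2(1/\sigma)\rceil\ge1$. If $K<2b$, then $K\sigma\le2$ and the bound is trivial. So assume $K\ge2b$. Let $\kappa(i)$ count the positions $k\in[b,K-1]$ such that digit $k$ of $i$ is $0$ and the next $b$ lower digits are all $1$. For such $k$ and for $y\in[i,i+1)$, the set $J_k(i)-y$ contains $[\sigma2^k,2\sigma2^k]$. Thus (\ref{rk}) gives $r_k(y)\ge c$ with an absolute constant $c$.

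For uniformly distributed $i$, the mean of $\kappa(i)$ is $\ovl\kappa=(K-b)2^{-b-1}\ge K\sigma/8$. Occurrences of the digit pattern at two different positions are either independent or incompatible, so the variance of $\kappa(i)$ is at most $\ovl\kappa$. By Chebyshev's inequality, at most a fraction $4/\ovl\kappa$ of the cells have $\kappa(i)<\ovl\kappa/2$. The probability of hitting one of them is therefore at most $4/\ovl\kappa$.

Let $p$ be the probability of hitting one of the other cells. The Markov property at the first such hit gives $1=\E R\ge p\,c\,\ovl\kappa/2$. Hence $\pi_K(\sigma)\le(4+2/c)/\ovl\kappa\le C_0/(K\sigma)$. \qed

\section{Proof of Theorem \ref{upper}}\label{appB}

We first identify the limiting behavior of the stages. Let $D_\ell$ be the event, defined on the whole sequence $X_1,X_2,\dots$, that (\ref{rule}) holds at stage $\ell$ for some $j$.

\begin{lemma}\label{limit}
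Fix $K$ and $\delta$. Let $\vep\to0$ along a sequence, and let the distribution of $X$ have mean $\mu_\vep\to\mu$ and variance tending to $\sigma^2>0$. Put $\xi_\ell=(\ovl X_{n_\ell}-\mu_\vep)/\vep$. Then the variables $\mathbf 1_{D_\ell}$ and $\xi_\ell$ converge jointly in distribution. In the limit, the indicators have means $a_\ell(\mu)\pi_K(\sigma)$ and are independent of each other and of $(\xi_\ell)$, and $\xi_\ell$ is centered normal with standard deviation $\sigma/(\ell h)$. Moreover,
\begin{equation}\label{osc}
\max_j|\ovl X_{n_\ell+Tm(j)}-\ovl X_{n_\ell}|=O_P(\vep^{3/2}).
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
\beta_\ell(j)=T^{-1/2}\sum_{n_\ell<i\le n_\ell+Tm(j)}(X_i-\mu_\vep).
\]
For small $\vep$, different stages use disjoint ranges of $i$, and all covariances between the $\beta$'s and the $\xi$'s are $O(\vep\sqrt T)$. By the Lindeberg theorem, the vectors $\beta_\ell$ converge to independent copies of $(\sigma W(m(j)))_j$, independent of the normal limit of $(\xi_\ell)$. Also,
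\[
\frac{n_\ell}{\sqrt T}\big(\ovl X_{n_\ell+Tm(j)}-\ovl X_{n_\ell}\big)
=\frac{n_\ell\big(\beta_\ell(j)-m(j)\vep\sqrt T\,\xi_\ell\big)}{n_\ell+Tm(j)}=\beta_\ell(j)+o_P(1),
\]
which proves (\ref{osc}).

Let $U_\ell=n_\ell\ovl X_{n_\ell}/\sqrt T$ modulo $2^K$, and let $U'_\ell=\vep^{-5/4}\ovl X_{n_\ell}$ modulo $1$. Consider a joint Fourier coefficient of $(\xi,\beta,U,U')$ in which the integer frequencies $(k_\ell,k'_\ell)$ of $(U_\ell,U'_\ell)$ are not all zero. Take the last $\ell$ with a nonzero pair, and put $n_0=0$. Every $X_i$ with $n_{\ell-1}+4^KT<i\le n_\ell$ enters the phase with the coefficient
\[
\omega=2\pi\big(k_\ell2^{-K}T^{-1/2}+k'_\ell\vep^{-5/4}/n_\ell\big)+O(\vep).
\]
The two terms, when nonzero, have orders $\vep^{1/2}$ and $\vep^{3/4}$. So $\omega\to0$ and $|\omega|\ge c\vep^{3/4}$. Since $X$ is bounded and its variance is bounded below, its characteristic function at $\omega$ has modulus at most $e^{-c\omega^2}$. There are at least $c\vep^{-2}$ such indices $i$, so the Fourier coefficient tends to zero. Thus, in the limit, the variables $U_\ell,U'_\ell$ are uniform, mutually independent, and independent of $(\xi,\beta)$.

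The last two conditions of (\ref{rule}) now read
\[
\lfloor U_\ell+\beta_\ell(j)+o_P(1)\rfloor\equiv j,\qquad \langle U'_\ell+o_P(1)\rangle<a_\ell(\mu)+o_P(1).
\]
Their boundaries have limiting probability zero, and the lemma follows.
\end{proof}

We turn to the coverage probability of Rule S for fixed $K$. Take any sequence $\vep\to0$ and any distributions whose means and variances converge to $\mu$ and $\sigma^2$. If $\sigma=0$, the error probability tends to zero by (\ref{doob}), because $\bn\ge h^2/\vep^2$.

Suppose that $\sigma>0$. By Hoeffding's inequality, an error at time $n_*$ has probability at most $\delta/4$. Note that $g$ is increasing and $\sigma^2\le v$. By Lemma \ref{limit} and Theorem \ref{screen}, the probability of an error at one of the stages has upper limit at most
\[
\sum_\ell a_\ell(\mu)\pi_K(\sigma)e^{-(\ell h)^2/(2\sigma^2)}
\le\frac\delta5\sum_{\ell\ge1}\frac{h/\sigma}{1+(\ell h/\sigma)^2/2}
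\le\frac\delta5\int_0^\infty\frac{du}{1+u^2/2}<\frac\delta2.
\]
So the error probability has upper limit at most $3\delta/4$ along every such sequence.

Since $\vep^2\bn$ is bounded, the same two results show for $\sigma>0$ that $\limsup\vep^2\E[\bn]\le F_K(\mu,\sigma)$, where
\[
F_K(\mu,\sigma)=\int_0^{t_*}\exp\Big(-\sum_{\ell h\le\sqrt t}\frac{a_\ell(\mu)}{1+3K\sigma}\Big)dt.
\]
The function $F_K$ is continuous, and means and variances range over a compact set. Passing to subsequences, we obtain $\vep_K>0$ such that the following hold for all $\vep\le\vep_K$. Rule S satisfies (i) for every distribution, and it satisfies $\vep^2\E[\bn]\le F_K(\mu,\sigma)+1/K$ for every distribution with $\sigma\ge1/K$.

We may assume that $\vep_K$ decreases strictly to zero. Use Rule S with parameter $K$ when $\vep_{K+1}<\vep\le\vep_K$, and the fixed sample size $n_*$ when $\vep>\vep_1$. Then (i) holds for all $\vep$.

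Let $G(u)=\int_0^ug$. If $K\to\infty$ and $(\mu',\sigma')\to(\mu,\sigma)$ with $\sigma>0$, the sum in $F_K(\mu',\sigma')$ converges, as a Riemann sum, to
\[
\frac{\delta}{15C_0\sigma}\int_0^{\sqrt t}g(u/\sqrt v)\,du=\frac{G(\sqrt{t/v})}{15C_0x}.
\]
Consequently
\[
\limsup_{\vep\to0}\vep^2\E[\bn]\le vF(x),\qquad F(x)=\int_0^\infty\exp\Big(-\frac{G(\sqrt y)}{15C_0x}\Big)dy.
\]
Since $G(u)\ge u$, we have $F(x)\le2(15C_0x)^2$. For each $\gamma<\frac12$ we have $G(\sqrt y)\ge e^{\gamma y}$ for large $y$, so $F(x)\le\gamma^{-1}\ln x+O(1)$ as $x\to\infty$. Thus $\Psi(x)=\max\{1,F(x)/\ln(1+x^2)\}$ has the required properties. \qed

\section{Proof of Theorem \ref{compare}}\label{appC}

In this appendix, constants may depend on $Y$ and $Z$. Let $p_m$ be the density of $Y_1+\dots+Y_m$, and let $\varphi$ be the characteristic function of $Y$. Since $Y$ has a density, $1-|\varphi(\xi)|^2\ge c\min(\xi^2,1)$.

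\subsection{An Energy Inequality}

Let $f=(f_i)_{i\in\mathbb Z}$ be nonnegative bounded functions with bounded supports, all but finitely many of them zero. Let $\nu$ be the measure on $\mathbb Z\times\mathbb R$ with these densities. For $L\ge1$, define
\begin{align*}
\mathcal E=\mathcal E(f)&=\sum_i\int f_i^2+2\sum_{i<j}\iint f_i(y)f_j(z)\,p_{j-i}(z-y)\,dy\,dz,\\
I_L=I_L(f)&=\sum_{i<j}\iint f_i(y)f_j(z)\,\frac{\mathbf 1\{|z-y|\le L\sqrt{j-i}\}}{L\sqrt{j-i}}\,dy\,dz.
\end{align*}
The sum $S=\sum_{r\ge0}4^{-r}I_{2^r}$ is finite, because $\nu$ is a finite measure. Our aim is to prove $I_L\le CL\mathcal E$. We start from the classical Fourier comparison.

\begin{lemma}\label{fourier}
For each $L$ there is a constant $C_L$ such that $I_L\le C_L\mathcal E$ for all $f$.
\end{lemma}

\begin{proof}
Let $\widehat f(\omega,\xi)=\sum_j\int f_j(y)e^{\mathrm i(j\omega+y\xi)}dy$. By Plancherel's theorem,
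\[
\mathcal E=\frac1{4\pi^2}\int_{\mathbb R}\int_{-\pi}^{\pi}|\widehat f(\omega,\xi)|^2\,\frac{1-|\varphi(\xi)|^2}{|1-\varphi(\xi)e^{\mathrm i\omega}|^2}\,d\omega\,d\xi.
\]
The energy $\mathcal E'$ for normal steps of variance $L^2$ is given by the same formula, with $b=e^{-L^2\xi^2/2}$ in place of $\varphi$. Clearly $I_L\le C\mathcal E'$. Now $1-b^2\le C_L(1-|\varphi|^2)$, and
\[
|\varphi-b|\le C_L(1-b)\le C_L|1-be^{\mathrm i\omega}|.
\]
Hence $|1-\varphi e^{\mathrm i\omega}|\le C_L|1-be^{\mathrm i\omega}|$, and so $\mathcal E'\le C_L\mathcal E$.
\end{proof}

We next average over random grids, a device familiar from harmonic analysis \cite{GJ}. A {\it box} of level $k\ge0$ is the product of $4^k$ consecutive times and a half-open interval of length $2^k$. At level $0$, partition space by a uniformly shifted unit grid. To pass from level $k-1$ to level $k$, group the time intervals in consecutive fours and the space intervals in consecutive pairs. Choose one of the eight alignments uniformly, independently at each level. At every level, the time and space grids are then independent and uniformly shifted.

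A box $Q$ of level $k\ge1$ consists of four {\it rows} $R_1,\dots,R_4$, one for each quarter of its time interval. Each row consists of two {\it children}. Put
\[
\rho(Q)=2^{-k}\nu(Q),\qquad \rho(R_a)=2^{-k}\nu(R_a),\qquad o(Q)=\sum_{a<b}\rho(R_a)\rho(R_b).
\]
At level $0$, put $\rho(Q)=\nu(Q)$ and $o(Q)=0$. The density $\rho$ of a box is the {\it sum} of the densities of its rows, while the density of a row is the {\it average} of the densities of its children. Let $d(Q)=|\rho(Q)-\rho(Q^+)|$, where $Q^+$ is the next box of the same level to the right in space. Summing over the boxes of level $k$, define
\[
M_k=2^k\sum\rho(Q)^2,\qquad O_k=2^k\sum o(Q),\qquad D_k=2^k\sum d(Q)^2.
\]

\begin{lemma}\label{budget}
$\sum_{k\ge0}\E[O_k+D_k]\le C(\mathcal E+S)$.
\end{lemma}

\begin{proof}
Consider points $(i,y)$ and $(j,z)$ with $m=j-i\ge1$, and let $u=\max(\sqrt m,|z-y|)$. The pair is counted in $O_k$, with weight $2^{-k}$, only if $2^k\ge u$ and the two times lie in different intervals of level $k-1$. The latter event has probability at most $m4^{1-k}$. So the expected total weight of the pair is at most $5m/u^3$. If $r\ge0$ is the least integer with $|z-y|\le2^r\sqrt m$, this is at most $40\cdot4^{-r}/(2^r\sqrt m)$. Hence $\sum_k\E O_k\le40S$.

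Next, $\rho(Q)^2=\sum_a\rho(R_a)^2+2o(Q)$. A row whose children have densities $\rho_1,\rho_2$ has squared density $\frac12(\rho_1^2+\rho_2^2)-\frac14(\rho_1-\rho_2)^2$. Given the grid of level $k-1$, each of its boxes is a left child with probability $\frac12$. Therefore
\[
\E M_k=\E M_{k-1}+2\E O_k-\tfrac14\E D_{k-1}.
\]
Sum over $k$, and use $M_k\ge0$ and $M_0\le\sum_i\int f_i^2\le\mathcal E$. This gives $\sum_k\E D_k\le4\mathcal E+8\sum_k\E O_k$.
\end{proof}

The next lemma is the main step. If all the quantities $o$ and $d$ inside a box are small, then either the box has little mass, or nearly all its mass lies in one thin time strip.

\begin{lemma}\label{flat}
Let $Q_0$ be a box of level $k+J$, with $J\ge1$. Cut it into $4^J$ strips along the time grid of level $k$. Let $\Gamma(Q_0)$ be the sum of $\nu(P)\nu(P')$ over unordered pairs of distinct strips $P,P'$. For $0\le j\le J$, let $\eta_j^2$ be the maximum of $o(Q)+d(Q)^2$ over the boxes $Q\subseteq Q_0$ of level $k+j$. Then, with $\eta=\sum_j\eta_j$,
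\[
\Gamma(Q_0)\le25\cdot4^{k+J}\eta^2.
\]
\end{lemma}

\begin{proof}
Let $H=\rho(Q_0)$. If $H\le7\eta$, the claim follows from $\Gamma(Q_0)\le\frac12\nu(Q_0)^2$. So assume $H>7\eta$.

In each box $Q\subseteq Q_0$ of level $k+j$ with $j\ge1$, choose a row of largest density. Call this row and its children {\it heavy}, and the other rows and children {\it light}. Let $\lambda(Q)$ be the total density of the light rows. The heavy row has density at least $\rho(Q)/4$, so
\begin{equation}\label{light}
\lambda(Q)^2\le\lambda(Q)\rho(Q)\le4o(Q)\le4\eta_j^2.
\end{equation}
The density of a child differs from that of its row by at most $\eta_{j-1}/2$. Hence a heavy child has density within $2\eta_j+\eta_{j-1}/2$ of $\rho(Q)$, and a light child has density at most $2\eta_j+\eta_{j-1}/2$.

Mark $Q_0$, and recursively mark the heavy children of marked boxes, down to level $k$. At each level, exactly one marked box lies over each space interval of $Q_0$. Adding the preceding bounds along the chain of ancestors shows that a marked box has density at least $H-3\eta$. For an unmarked box, start the chain at the smallest light box containing it. This shows that its density is at most $3\eta$.

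If $Q$ is a marked box of level $k$ and $Q^+\subseteq Q_0$, then $\rho(Q^+)\ge H-4\eta>3\eta$, so $Q^+$ is marked too. The marked boxes of level $k$ therefore form a single strip.

The rest of $Q_0$ is the union of the light rows of marked boxes. Marked boxes have density at least $H/2$. By (\ref{light}), the mass outside the strip is thus at most
\[
\sum_{j=1}^J2^{J-j}\cdot2^{k+j}\cdot\frac{8\eta_j^2}H\le\frac{8\cdot2^{k+J}\eta^2}H.
\]
Multiplying by $\nu(Q_0)=2^{k+J}H$ gives the required bound for $\Gamma(Q_0)$.
\end{proof}

\begin{lemma}\label{energy}
There is a constant $C$ such that $I_L\le CL\mathcal E$ for all $L\ge1$ and all $f$.
\end{lemma}

\begin{proof}
Choose $J$ with $4L\le2^J<8L$, and let $\Gamma_k$ be the sum of $\Gamma(Q_0)$ over the boxes of level $k+J$. In Lemma \ref{flat}, the Cauchy--Schwarz inequality gives $\eta^2\le4\sum_j2^{j/2}\eta_j^2$. The sum of $\eta_j^2$ over all $Q_0$ is at most $2^{-k-j}(O_{k+j}+D_{k+j})$. Hence
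\[
2^{-k}\Gamma_k\le100\cdot4^J\sum_{j=0}^J2^{-j/2}(O_{k+j}+D_{k+j}).
\]
By Lemma \ref{budget}, $\sum_k2^{-k}\E\Gamma_k\le CL^2(\mathcal E+S)$.

Consider a pair of points counted in $I_L$, with time difference in $[4^k,4^{k+1})$. Its weight is at most $2^{-k}/L$, and its times lie in different intervals of level $k$. The two points lie in a common box of level $k+J$ with probability at least $(1-4^{1-J})(1-2^{1-J}L)\ge\frac38$. Therefore
\begin{equation}\label{boot}
I_L\le\frac3L\sum_k2^{-k}\E\Gamma_k\le C_1L(\mathcal E+S),
\end{equation}
where $C_1$ is an absolute constant.

It remains to bound $S$. Fix $r_0$ with $C_12^{1-r_0}\le\frac12$. Apply Lemma \ref{fourier} to the terms of $S$ with $r<r_0$, and (\ref{boot}) to the others. This gives $S\le C\mathcal E+\frac12(\mathcal E+S)$. Since $S$ is finite, $S\le C\mathcal E$, and (\ref{boot}) yields the lemma.
\end{proof}

\subsection{From Energy to Hitting Probabilities}

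By scaling, assume $\sigma=1$ and $\tau=L\ge1$. For $n/2<i<j\le n$, let $q_{ij}$ be the density of $L(\ovl Z_j-\ovl Z_i)$.

\begin{lemma}\label{dens}
We have $p_m(y)\le Cm^{-1/2}e^{-cy^2/m}$ for all $m\ge1$. Moreover, with $m=j-i$,
\[
q_{ij}(u)\le\frac{Cj}{L\sqrt m}\exp\Big(-\frac{cj^2u^2}{L^2m}\Big)\le\frac{CL}{\sqrt n\,u^2}.
\]
\end{lemma}

\begin{proof}
The bound for $p_1$ is clear. For $m\ge2$, Fourier inversion and the integrability of $|\varphi|^2$ give $\sup p_m\le Cm^{-1/2}$. Split the sum into two nearly equal halves. If the sum equals $y$, one half has modulus at least $|y|/2$. Apply Hoeffding's inequality to that half, and the supremum bound to the other. This proves the first claim, which holds for $Z$ as well.

Now $j(\ovl Z_j-\ovl Z_i)=(Z_{i+1}+\dots+Z_j)-m\ovl Z_i$, and the two terms are independent. Since $m<i$, Hoeffding's inequality gives $\Pr\{|m\ovl Z_i|\ge|y|/2\}\le2e^{-cy^2/m}$. Convolution gives the first bound for $q_{ij}$, and the second follows from $e^{-z}\le1/z$.
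\end{proof}

We now apply the second moment method to first-entrance distributions, as in Benjamini, Pemantle and Peres \cite{BPP}. All indices $i,j$ lie in $(n/2,n]$, and we may assume $\Ca_Y(\mathbf A)>0$. Let $\phi_i^\theta$ be the density of $i\ovl Y_i$ on the event that $i$ is the first index with $\theta+\ovl Y_i\in A_i$. These events are disjoint, so the Markov property gives, almost everywhere,
\begin{equation}\label{entr}
\phi_j^\theta(z)+\sum_{i<j}\int\phi_i^\theta(y)p_{j-i}(z-y)\,dy\le p_j(z).
\end{equation}

For an integer $a\ge1$, let $f_i^\theta$ be the restriction of $\phi_i^\theta$ to $(a-1)\sqrt n\le|y|<a\sqrt n$, and let $w_\theta=\sum_i\int f_i^\theta$. Since $\sum_{a\ge1}2^{-a}=1$, we can fix $a$ so that $\int w_\theta\,d\theta\ge2^{-a}\Ca_Y(\mathbf A)$. We have
\begin{equation}\label{small}
\mathcal E(f^\theta)\le Cn^{-1/2}e^{-ca^2}w_\theta,\qquad w_\theta\le Ce^{-ca^2}.
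\end{equation}
For the first bound, integrate (\ref{entr}) against $f_j^\theta$, sum over $j$, and use Lemma \ref{dens}. The second is Hoeffding's maximal inequality.

Let $\Delta=6a/\sqrt n$. By averaging, some translate $\Theta$ of $\Delta\mathbb Z$ satisfies
\[
M:=\sum_{\theta\in\Theta}w_\theta\ge2^{-a}\Ca_Y(\mathbf A)/\Delta.
\]
The function $F_i^\theta(u)=f_i^\theta(i(u-\theta))$ vanishes outside $A_i\cap(\theta-\Delta/3,\theta+\Delta/3)$. Put
\[
R(\vartheta)=\sum_{\theta\in\Theta}\sum_iF_i^\theta(\vartheta+L\ovl Z_i).
\]
Then $R(\vartheta)>0$ only if $\vartheta+L\ovl Z_i\in A_i$ for some $i$. Also $\int\E R\,d\vartheta\ge M/n$, and
\[
\int\E R^2\,d\vartheta=\sum_{\theta,i}\int(F_i^\theta)^2+2\sum_{\theta,\theta'}\sum_{i<j}\iint F_i^\theta(u)F_j^{\theta'}(u')\,q_{ij}(u'-u)\,du\,du'.
\]
The first sum is at most $\frac2n\sum_\theta\mathcal E(f^\theta)$.

In the terms with $\theta'=\theta$, substitute $u=\theta+y/i$ and $u'=\theta+z/j$. With $m=j-i$, we have $j(u'-u)=z-y-my/i$ and $|my/i|\le2a\sqrt m$. Classify the pairs by the least integer $r\ge1$ with $|z-y|\le(2a+rL)\sqrt m$. By Lemmas \ref{dens} and \ref{energy}, the contribution of $\theta$ is at most
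\[
\frac Cn\sum_{r\ge1}e^{-c(r-1)^2}\,\frac{2a+rL}{L}\,I_{2a+rL}(f^\theta)\le\frac{Ca^2L}n\,\mathcal E(f^\theta).
\]

In the terms with $\theta'\ne\theta$, we have $|u'-u|\ge|\theta'-\theta|/3$. Also $\sum_i\int F_i^\theta\le2w_\theta/n$. By the last bound in Lemma \ref{dens}, these terms total at most
\[
\frac{CL}{n^{5/2}}\sum_{\theta\ne\theta'}\frac{w_\theta w_{\theta'}}{(\theta-\theta')^2}\le\frac{CLM}{n^{3/2}}\max_\theta w_\theta.
\]

With (\ref{small}), the three estimates give $\int\E R^2\,d\vartheta\le CLa^2e^{-ca^2}n^{-3/2}M$. By the Cauchy--Schwarz inequality,
\[
\Ca_{LZ}(\mathbf A)\ge\frac{(\int\E R\,d\vartheta)^2}{\int\E R^2\,d\vartheta}\ge\frac{e^{ca^2}M}{CLa^2\sqrt n}\ge\frac{2^{-a}e^{ca^2}}{CLa^3}\Ca_Y(\mathbf A).
\]
The factor $2^{-a}e^{ca^2}a^{-3}$ is bounded away from zero over $a\ge1$, and Theorem \ref{compare} follows. \qed

\section{Proof of Theorem \ref{lower}}\label{appD}

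Let $\mathcal I=[\mu-\sqrt\vep,\mu+\sqrt\vep]$. We need a change-of-measure bound that is linear in $\delta$. It holds for all valid rules, mean-based or not.

\begin{lemma}\label{tilt}
Let $\tau$ be admissible for a shape $Z$, let $t>0$, and let $k\ge1$ be an integer. Write $\Pr_\vartheta$ for sampling from $\vartheta+\tau Z$. Then every family of $(\vep,\delta)$-valid rules satisfies
\[
\limsup_{\vep\to0}\ \sup_{\vartheta\in\mathcal I}\ {\Pr}_\vartheta\{\vep^2\bn\le t\}\le(4k+1)\,\delta\exp\Big(\frac{(1+1/k)^2t}{2\tau^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $n=\lfloor t/\vep^2\rfloor$ and $\chi(\lambda)=\ln\E e^{\lambda\tau Z}$. For small $\vep$ and integers $|j|\le2k$, define $\lambda_j$ by $\chi'(\lambda_j)=j\vep/k$. Then $\lambda_j=j\vep/(k\tau^2)+O(\vep^2)$. Exponential tilting by $\lambda_j$ gives a distribution on $[0,1]$ with mean $\vartheta+j\vep/k$. Its likelihood ratio for $n$ samples is
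\[
\Lambda_j=\exp\big(n\lambda_j(\ovl X_n-\vartheta)-n\chi(\lambda_j)\big).
\]
Let $B_j=\{\bn\le n,\ |\widehat\mu-\vartheta-j\vep/k|\ge\vep\}$. By validity,
\[
\E_\vartheta\sum_j\Lambda_j\mathbf 1_{B_j}\le(4k+1)\delta.
\]

Suppose that $\bn\le n$. If $B_0$ occurs, the sum is at least $\Lambda_0=1$. Otherwise $\widehat\mu=\vartheta+u\vep$ with $|u|<1$. Then $B_j$ and $B_{-j'}$ both occur, where $j=\lceil k(1+u)\rceil$ and $j'=\lceil k(1-u)\rceil$. Note that $jj'\le(k+1)^2$. The average of $\ln\Lambda_j$ and $\ln\Lambda_{-j'}$, with weights proportional to $|\lambda_{-j'}|$ and $\lambda_j$, depends on neither the data nor $\vartheta$. It tends to $-jj't/(2k^2\tau^2)$. In both cases the sum is at least $\exp(-(1+1/k)^2t/(2\tau^2)-o(1))$, and the lemma follows.
\end{proof}

Write $\mathscr L=\liminf_{\vep\to0}\vep^2\ovl\E[\bn]$. Apply Lemma \ref{tilt} with $Z=Y$, $\tau=\sigma$, $k=1$ and $t=\sigma^2/10$. Since $5\delta e^{1/5}<\frac23$, we get
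\begin{equation}\label{base}
\mathscr L\ge\sigma^2/30.
\end{equation}

Let $\ovl\sigma$ be the supremum of the values admissible for $Y$. The variable $\mu+\ovl\sigma Y$ lies in $[0,1]$ and has a density, so $\ovl\sigma^2<v$. Fix $k$. Choose a shape $Z$ and a value $\tau_0$ admissible for $Z$, with $\tau_0\ge\ovl\sigma$ and $\tau_0^2\ge v/(1+1/k)$. To obtain them, shrink a Bernoulli variable of mean $\mu$ slightly towards $\mu$, and add a little centered uniform noise. Put $\beta=(1+1/k)^3/(2v)$. Constants denoted by $C_k$ below depend only on $k$, $\mu$ and $Y$.

Let $t\ge\sigma^2$ and $n=t/\vep^2$. The value $\tau=\min(\sqrt t,\tau_0)$ is at least $\sigma$ and is admissible for $Z$. Let $A_i$ be the stopping sets of the rule, and let $\mathbf A=(A_i\cap\mathcal I)_{n/2<i\le n}$. Separating the values of the location parameter near the ends of $\mathcal I$, we find
\begin{align*}
|\mathcal I|\ \ovl\Pr\{n/2<\bn\le n\}&\le\Ca_{\sigma Y}(\mathbf A)+2\E\sup_{i>n/2}|\sigma\ovl Y_i|,\\
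\Ca_{\tau Z}(\mathbf A)&\le|\mathcal I|\sup_{\vartheta\in\mathcal I}{\Pr}_\vartheta\{\bn\le n\}+2\E\sup_{i>n/2}|\tau\ovl Z_i|.
\end{align*}
The second inequality holds because a mean-based rule has stopped by time $i$ whenever $\ovl X_i\in A_i$. By (\ref{doob}), both expectations are $O(\vep)=o(|\mathcal I|)$. Since $t/\tau^2\le1+t/\tau_0^2$, Theorem \ref{compare} and Lemma \ref{tilt} give
\[
\limsup_{\vep\to0}\ovl\Pr\{t/2<\vep^2\bn\le t\}\le C_k\,\frac{\delta\sqrt t}{\sigma}\,e^{\beta t}.
\]

Add these bounds over those of $t,t/2,t/4,\dots$ that are at least $\sigma^2$. What remains of $\{\vep^2\bn\le t\}$ is contained in $\{\vep^2\bn\le\sigma^2\}$. By Lemma \ref{tilt}, the probability of that event has upper limit at most $5e^2\delta\le5e^2\delta\sqrt t/\sigma$. Therefore
\begin{equation}\label{main}
\mathscr L\ge t\Big(1-\frac{C_k\sqrt t\,e^{\beta t}}{x}\Big)\qquad\text{for all }t\ge\sigma^2.
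\end{equation}

First take $k=1$ and $t=c\ln(1+x^2)$, with $c\le1/(4\beta)$. The function $x^{-1}(1+x^2)^{1/4}\sqrt{\ln(1+x^2)}$ is bounded on $(0,\infty)$. So, for a sufficiently small $c$ depending only on $\mu$ and $Y$, the bracket in (\ref{main}) is at least $\frac12$ for every $x$. Using (\ref{main}) if $t\ge\sigma^2$, and (\ref{base}) otherwise, we obtain
\[
\mathscr L\ge\frac t{30}=\frac{c}{30v}\,\mathscr N.
\]

Next take $k\ge2$ and $t=(1-1/k)\ln(1+x^2)/(2\beta)$. As $x\to\infty$, we have $t\to\infty$ and $\sqrt t\,e^{\beta t}/x\to0$. Hence, for all $x$ beyond a threshold depending only on $k$, $\mu$ and $Y$, (\ref{main}) gives
\[
\mathscr L\ge\Big(1-\frac1k\Big)t=\frac{(1-1/k)^2}{(1+1/k)^3}\,\mathscr N.
\]
Since $k$ is arbitrary, the last two displays provide the function $\psi$. \qed

\end{document}
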